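# The Conic Gromov-Wasserstein Distance: A Short Proof with Markov Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The conic Gromov-Wasserstein divergence (CGW) compares metric measure spaces of arbitrary mass. The main theorem of Séjourné, Vialard and Peyré states that it is definite, that it yields a distance whenever its ground cost is one, and that it lies below the unbalanced Gromov-Wasserstein divergence (UGW). We give a short proof of the three statements, for general entropies and complete separable spaces. The triangle inequality and the comparison with UGW both follow from one fact: a homogeneous functional of two measures is unchanged when both are extended by the same Markov kernel. Definiteness follows from a scalar inequality and the compactness of ordinary couplings. No optimal conic plan is needed.

## 1 Introduction

Many comparison problems involve data which share neither an ambient space nor a total mass. The Gromov-Wasserstein distance (Mémoli, 2011; Sturm, 2012) addresses the first difficulty, and unbalanced optimal transport (Liero et al., 2018; Chizat et al., 2018) the second. Séjourné et al. (2021) combine the two theories. This note simplifies the proof of their main result.

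**Metric measure spaces.** An mm-space $\mathcal X=(X,d_X,\mu)$ is a nonempty complete separable metric space with a finite positive Borel measure, of mass $m(\mu)$. We write $\mathcal X\sim\mathcal Y=(Y,d_Y,\nu)$ when some bijective isometry $\psi:\operatorname{spt}\mu\to\operatorname{spt}\nu$ satisfies $\psi_\sharp\mu=\nu$. The distortion is $\Gamma=|d_X(x,x')-d_Y(y,y')|$. In a double integral over $(\omega,\omega')$, we abbreviate $a(\omega)$ and $a(\omega')$ to $a$ and $a'$.

**Csiszár divergences.** An entropy is a convex, lower semicontinuous function $\phi:\mathbb R_+\to[0,\infty]$ with $\phi(1)=0$. Let $\phi'_\infty=\lim_{t\to\infty}\phi(t)/t$. With the convention $0\cdot\infty=0$, set
$$\Phi(\theta,a)=a\,\phi(\theta/a)\quad(a>0),\qquad \Phi(\theta,0)=\theta\,\phi'_\infty .$$
For measures $P=\theta\sigma$ and $Q=a\sigma$, the divergence is $D_\phi(P|Q)=\int\Phi(\theta,a)\,d\sigma$. This agrees with the usual definition, because the singular part of $P$ is its restriction to $\{a=0\}$. The quadratic divergence is
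$$D^\otimes_\phi(P|Q)=D_\phi(P\otimes P\,|\,Q\otimes Q)=\iint\Phi(\theta\theta',aa')\,d\sigma\,d\sigma .$$

**Related works and contributions.** The original proof (Séjourné et al., 2021, Appendix C) uses separate tools for each assertion.

- Definiteness applies Lemma 1.10 of Sturm (2012) to an optimal conic plan, whose existence is not proved there.
- The triangle inequality adapts the dilation and normalization lemmas of Liero et al. (2018), and then glues the normalized plans.
- The comparison with UGW rewrites the functional with the reverse entropy, expands the Lebesgue decompositions of the tensor products, and treats the singular terms separately.

The closest later work is Antony Oliver et al. (2025). They express CGW through semi-couplings and prove the metric property for quadratic cone costs, in the wider setting of bounded measure networks. Their argument uses an existence lemma for compact networks, an explicit expansion of the quadratic cost, and a dedicated gluing lemma which tracks its cross terms. De Ponti and Mondino (2020) compare CGW with a different unbalanced distance.

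Several ingredients below are borrowed. Semi-couplings are due to Chizat et al. (2018), and the three measures of Section 3.3 are essentially those in the proof of their Theorem 3.7 on linear transport. Lemma 2 is a quadratic version of the invariance of divergences under sufficient statistics (Csiszár, 1967). Reading an isometry off the support of a coupling is classical (Mémoli, 2011; Sturm, 2012).

Our contribution consists of two simplifications. First, Lemma 2 gives both the triangle inequality and the comparison with UGW. It replaces the dilation, normalization and rewriting lemmas, uses no formula for the cost, and needs no separate case for created or destroyed mass. Second, Lemma 3 turns any sequence of plans with vanishing cost into approximate ordinary couplings. This removes the need for a conic minimizer, and with it any compactness or semicontinuity argument on the cone.

## 2 The two formulations and the main theorem

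Fix an entropy $\phi$, a Borel function $\lambda:\mathbb R_+\to[0,\infty]$ and exponents $p,q\ge1$. The definitions are those of Séjourné et al. (2021).

### 2.1 The unbalanced divergence

For a finite positive measure $\pi$ on $X\times Y$ with marginals $\pi_1,\pi_2$, let
$$\mathcal L(\pi)=\iint\lambda(\Gamma)\,d\pi\,d\pi+D_\phi^\otimes(\pi_1|\mu)+D_\phi^\otimes(\pi_2|\nu).$$
Then $\mathrm{UGW}(\mathcal X,\mathcal Y)=\inf_\pi\mathcal L(\pi)$.

### 2.2 The conic distance

The cone $\mathfrak C[X]$ is $X\times\mathbb R_+$ with $X\times\{0\}$ collapsed to a point, the apex. The ground cost on $\mathfrak C[\mathbb R_+]$ is
$$\mathcal D([u,r],[v,s])^q=H_{\lambda(|u-v|)}(r^p,s^p),\qquad H_c(a,b)=\inf_{\theta\ge0}\big\{\theta c+\Phi(\theta,a)+\Phi(\theta,b)\big\}.\tag{1}$$
The function $H_c$ is symmetric and 1-homogeneous in $(a,b)$.

A *conic plan* is a finite positive measure $\alpha$ in the variables $(x,y,r,s)\in X\times Y\times\mathbb R_+^2$ such that $x_\sharp(r^p\alpha)=\mu$ and $y_\sharp(s^p\alpha)=\nu$. One sets
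$$\mathrm{CGW}(\mathcal X,\mathcal Y)=\inf_\alpha\mathcal H(\alpha),\qquad \mathcal H(\alpha)=\iint\mathcal D\big([d_X(x,x'),rr'],[d_Y(y,y'),ss']\big)^q\,d\alpha\,d\alpha .$$
Taking plans on $\mathfrak C[X]\times\mathfrak C[Y]$ gives the same value (Appendix A).

Definiteness requires a nondegeneracy assumption.

> **(A)** $\phi$ vanishes only at $1$, $\lambda(0)=0$, and $\lambda$ has a positive infimum on each compact subset of $(0,\infty)$.

When $\lambda$ is lower semicontinuous or nondecreasing, (A) just says that $\phi^{-1}(0)=\{1\}$ and $\lambda^{-1}(0)=\{0\}$. The original proof assumes these two conditions through its Proposition 3, and they hold automatically when $\mathcal D$ is a distance. For other $\lambda$, definiteness can fail without the last clause of (A). Both claims are checked in Appendix A.

**Theorem 1** (Séjourné et al., 2021).

1. *Under (A), CGW is symmetric and nonnegative, and $\mathrm{CGW}(\mathcal X,\mathcal Y)=0$ if and only if $\mathcal X\sim\mathcal Y$.*
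2. *If moreover $\mathcal D$ is a distance on $\mathfrak C[\mathbb R_+]$, then $\mathrm{CGW}^{1/q}$ is a distance on mm-spaces modulo $\sim$.*
3. *For every $(\phi,\lambda,p,q)$, one has $\mathrm{CGW}\le\mathrm{UGW}$.*

## 3 Proof of Theorem 1

### 3.1 Preliminary results

A Markov kernel $K$ from $E$ to $F$ is a measurable family of probability measures $K(e,\cdot)$ on $F$, defined for *every* $e\in E$. It extends a measure $P$ on $E$ to the measure $PK=P(de)K(e,df)$ on $E\times F$, whose marginal on $E$ is $P$. We reorder the factors of a product freely.

We use two textbook facts about nonempty Polish spaces.

- *Disintegration* (Kallenberg, 2002, Chapter 6). A finite measure on $E\times F$ with marginal $P$ on $E$ equals $PK$ for some Markov kernel $K$.
- *Weak compactness* (Billingsley, 1999, Theorems 1.3, 2.1 and 5.1). Each finite measure is tight. A tight sequence $(\pi_n)$ of fixed mass has a subsequence converging weakly to some $\pi$. Along it, $\liminf\pi_n(O)\ge\pi(O)$ for every open set $O$.

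Let $A=a\sigma$ and $B=b\sigma$ be finite measures on a measurable space $\Omega$, with $\sigma$ finite. Let $h(\omega,\omega';a,b)\in[0,\infty]$ be measurable and 1-homogeneous in $(a,b)$, with $h(\omega,\omega';0,0)=0$. Define
$$I_h(A,B)=\iint h(\omega,\omega';aa',bb')\,d\sigma\,d\sigma .$$
This does not depend on $\sigma$. Indeed, if $\sigma=w\tau$, the densities relative to $\tau$ are $aw$ and $bw$, and the factor $ww'$ comes out of $h$. Any two reference measures can be compared in this way with their sum. Note that $D_\phi^\otimes=I_\Phi$.

**Definition 1** (Semi-couplings). A semi-coupling of $\mathcal X$ and $\mathcal Y$ consists of a measurable space $\Omega$, measurable maps $x:\Omega\to X$ and $y:\Omega\to Y$, and measures $A,B$ on $\Omega$ with $x_\sharp A=\mu$ and $y_\sharp B=\nu$. Its cost is $I_h(A,B)$ for $h=H_{\lambda(\Gamma)}$, that is,
$$J(A,B)=\iint H_{\lambda(\Gamma)}(aa',bb')\,d\sigma\,d\sigma .$$

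**Lemma 1** (Reformulation). *$\mathrm{CGW}(\mathcal X,\mathcal Y)$ is the infimum of $J$ over all semi-couplings. One may restrict to $\Omega=X\times Y\times\mathbb R_+^2$, with $x,y$ the coordinate maps.*

*Proof.* A conic plan $\alpha$ gives the semi-coupling $(r^p\alpha,s^p\alpha)$ on this space. A semi-coupling $(a\sigma,b\sigma)$ on any $\Omega$ gives the conic plan $(x,y,a^{1/p},b^{1/p})_\sharp\sigma$. In both cases $J=\mathcal H$ by (1). ∎

**Lemma 2** (Invariance under a common kernel). *Let $K$ be a Markov kernel from $\Omega$ to $V$. Regard $h$ as an integrand for $\Omega\times V$ which ignores the coordinates in $V$. Then $I_h(AK,BK)=I_h(A,B)$.*

*Proof.* The densities of $AK$ and $BK$ relative to $\sigma K$ are still $a(\omega)$ and $b(\omega)$. So the integrand does not involve $V$, and the marginal of $\sigma K$ on $\Omega$ is $\sigma$. ∎

**Lemma 3** (Scalar bound). *Suppose that $\phi$ vanishes only at $1$. For each $\varepsilon\in(0,1)$ there is $M_\varepsilon<\infty$ such that, for all $a,b\ge0$ and $c\in[0,\infty]$,*
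$$|a-b|+(1\wedge c)\,a\le2\varepsilon(a+b)+2M_\varepsilon H_c(a,b).$$

*Proof.* Choose $M=M_\varepsilon\ge1$ with $M\phi(1\pm\varepsilon)\ge\varepsilon$. By convexity, $M\phi(t)\ge|t-1|$ whenever $|t-1|\ge\varepsilon$, and in particular $M\phi'_\infty\ge1$. Hence $|\theta-a|\le\varepsilon a+M\Phi(\theta,a)$ for all $\theta,a\ge0$. It follows that
$$\begin{aligned}|a-b|+(1\wedge c)\,a&\le\theta c+2|\theta-a|+|\theta-b|\\&\le2\varepsilon(a+b)+2M\big(\theta c+\Phi(\theta,a)+\Phi(\theta,b)\big).\end{aligned}$$
Take the infimum over $\theta$. ∎

### 3.2 Definiteness

Symmetry and nonnegativity are inherited from $H$. If $\psi$ realizes $\mathcal X\sim\mathcal Y$, take $\Omega=\operatorname{spt}\mu$, $x=\mathrm{id}$, $y=\psi$ and $A=B=\mu$. The cost is zero, since $\Gamma=0$ and $H_0(1,1)=0$.

Conversely, suppose that $J(A_n,B_n)\to0$ for a sequence of semi-couplings. Integrating Lemma 3 gives
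$$\iint|a_na_n'-b_nb_n'|\,d\sigma_n\,d\sigma_n+\iint\big(1\wedge\lambda(\Gamma)\big)\,dA_n\,dA_n\le2\varepsilon\big(m(\mu)^2+m(\nu)^2\big)+2M_\varepsilon J(A_n,B_n).\tag{2}$$
As $\varepsilon$ is arbitrary, both terms on the left tend to zero.

*The first term yields a coupling.* It is at least $|m(\mu)^2-m(\nu)^2|$, so $\mu$ and $\nu$ have the same mass $m$. If $m=0$, both supports are empty and we are done. Otherwise, moving the integral in $\omega'$ inside the absolute value shows that the term is at least $m\|A_n-B_n\|_{TV}$. So $\pi_n=(x,y)_\sharp A_n$ has first marginal $\mu$, and its second marginal tends to $\nu$ in total variation. The sequence $(\pi_n)$ is therefore tight. Along a subsequence it converges weakly to a measure $\pi$ with marginals $\mu$ and $\nu$. Let $S=\operatorname{spt}\pi$.

*The second term forces $\Gamma=0$ on $S\times S$.* Suppose that two points of $S$ have positive distortion. By (A) and the continuity of $\Gamma$, they have open neighbourhoods $O,O'$ such that $1\wedge\lambda(\Gamma)\ge\delta>0$ on $O\times O'$. The second term of (2) is then at least $\delta\,\pi_n(O)\pi_n(O')$. Its lower limit is at least $\delta\,\pi(O)\pi(O')>0$, a contradiction.

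Equip $X\times Y$ with the maximum of the two distances. Since $\Gamma=0$ on $S\times S$, both projections preserve distances on $S$. As $S$ is complete, its image in $X$ is closed. This image has full $\mu$-measure and lies in $\operatorname{spt}\mu$, so it equals $\operatorname{spt}\mu$. Likewise the image in $Y$ is $\operatorname{spt}\nu$. Hence $S$ is the graph of a bijective isometry $\psi$ between the supports. Finally $\psi_\sharp\mu=\nu$, because $\pi$ is carried by $S$. ∎

### 3.3 The triangle inequality

Assume that $\mathcal D$ is a distance, and let $\mathcal Z=(Z,d_Z,\eta)$ be a third mm-space. Put $U=X\times\mathbb R_+^2$ and $V=Z\times\mathbb R_+^2$. As in Lemma 1, take a semi-coupling $(A,B)$ of $\mathcal X,\mathcal Y$ on $U\times Y$, and a semi-coupling $(\tilde B,C)$ of $\mathcal Y,\mathcal Z$ on $Y\times V$.

Disintegrate $B=\nu L$ and $\tilde B=\nu K$, where $L$ goes from $Y$ to $U$ and $K$ from $Y$ to $V$. Letting both kernels act through the coordinate $y$, define on $U\times Y\times V$
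$$\hat A=AK,\qquad \hat B=BK=\tilde BL,\qquad \hat C=CL .$$
The two expressions for $\hat B$ agree, as both equal $\nu(dy)L(y,du)K(y,dv)$. The pair $(\hat A,\hat C)$ is a semi-coupling of $\mathcal X,\mathcal Z$.

Let $\hat a,\hat b,\hat c$ be the densities relative to $\sigma=\hat A+\hat B+\hat C$, and consider the three cone-valued functions
$$[d_X(x,x'),(\hat a\hat a')^{1/p}],\qquad[d_Y(y,y'),(\hat b\hat b')^{1/p}],\qquad[d_Z(z,z'),(\hat c\hat c')^{1/p}].$$
For any two of the three measures, $J^{1/q}$ is the $L^q(\sigma\otimes\sigma)$ norm of the $\mathcal D$-distance between the corresponding functions. Lemma 1, the triangle and Minkowski inequalities, and then Lemma 2 give
$$\begin{aligned}\mathrm{CGW}(\mathcal X,\mathcal Z)^{1/q}\le J(\hat A,\hat C)^{1/q}&\le J(AK,BK)^{1/q}+J(\tilde BL,CL)^{1/q}\\&=J(A,B)^{1/q}+J(\tilde B,C)^{1/q}.\end{aligned}$$
Taking infima proves the triangle inequality. Together with Section 3.2, it shows that CGW depends only on the classes modulo $\sim$.

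It remains to see that CGW is finite. The semi-coupling $(\mu,0)$ between $\mathcal X$ and a point of mass zero costs $m(\mu)^2H_0(1,0)<\infty$, because the apex equals $[u,0]$ for every $u$. The triangle inequality through this point concludes the proof. ∎

### 3.4 The inequality between UGW and CGW

Let $\pi$ be any finite positive measure on $X\times Y$. Disintegrate it in both directions, $\pi=\pi_1K=\pi_2L$, and set $A=\mu K$ and $B=\nu L$. Then $(A,B)$ is a semi-coupling on $X\times Y$, and Lemma 2 with $h=\Phi$ gives
$$D^\otimes_\phi(\pi|A)=D^\otimes_\phi(\pi_1|\mu),\qquad D^\otimes_\phi(\pi|B)=D^\otimes_\phi(\pi_2|\nu).$$
Let $\theta,a,b$ be the densities of $\pi,A,B$ relative to their sum $\sigma$. Testing the infimum in (1) with the value $\theta\theta'$, we obtain
$$\mathrm{CGW}(\mathcal X,\mathcal Y)\le J(A,B)\le\iint\big(\theta\theta'\lambda(\Gamma)+\Phi(\theta\theta',aa')+\Phi(\theta\theta',bb')\big)\,d\sigma\,d\sigma=\mathcal L(\pi).$$
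Taking the infimum over $\pi$ completes the proof of Theorem 1. ∎

## 4 Conclusion and perspectives

The two inequalities of Theorem 1 are instances of the same invariance under Markov kernels, and definiteness reduces to a scalar estimate. Parts 1 and 3 also show that, under (A), $\mathrm{UGW}(\mathcal X,\mathcal Y)=0$ implies $\mathcal X\sim\mathcal Y$, even for noncompact spaces.

Sections 3.3 and 3.4 use only the measurability of $d_X,d_Y,d_Z$, so both inequalities hold for measure networks as well. Section 3.2 does use the metric structure. We do not address the description of networks at distance zero given by Antony Oliver et al. (2025).

## A Background on conventions and assumptions

This appendix checks that the setting of Section 2 loses nothing of the original statement.

**Plans on the cone.** When $\mathcal D$ is a well-defined function on the cone, neither $\mathcal H$ nor the constraints depend on $x$ where $r=0$, or on $y$ where $s=0$. Our plans then project to $\mathfrak C[X]\times\mathfrak C[Y]$ at equal cost. Plans on the cones lift back once a representative of each apex is chosen. Parts 1 and 3 of Theorem 1 do not use this identification.

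**Measurability.** The expression minimized in (1) is lower semicontinuous in $(\theta,c,a,b)$. Its infimum over $\theta\in[0,n]$ is thus lower semicontinuous, and letting $n\to\infty$ shows that $H$ is Borel.

**The zero sets of $\phi$ and $\lambda$.** Suppose that $\mathcal D$ is a distance. Then $0<H_{\lambda(0)}(1,0)\le\phi(0)$. Since $H_{\lambda(0)}(1,1)=0$, there are $\theta_n$ with $\theta_n\lambda(0)+2\phi(\theta_n)\to0$. If $\lambda(0)>0$, then $\theta_n\to0$, and lower semicontinuity gives $\phi(0)=0$, which is false. So $\lambda(0)=0$. The bounds $H_{\lambda(t)}(1,1)\le\lambda(t)$ and $H_0(1,t)\le\phi(t)$ now give $\lambda^{-1}(0)=\{0\}$ and $\phi^{-1}(0)=\{1\}$.

**The last clause of (A).** Séjourné et al. (2021) state their theorem without a regularity assumption on $\lambda$, although their Appendix B treats the distortion term as lower semicontinuous. The next result shows that our clause is necessary for definiteness whenever $\phi(0)<\infty$, as for the Kullback-Leibler and total variation entropies.

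**Proposition 1** (Necessity). *Suppose that $\phi(0)<\infty$, $\lambda(0)=0$, and $\lambda(t_n)\to0$ for some sequence $t_n\to t\in(0,\infty)$. Then CGW vanishes on a pair of non-isometric mm-spaces.*

*Proof.* On $X=Y=\mathbb R$, let $\mu$ and $\nu$ be Lebesgue measure on $[0,1]\cup[2,3]$ and on $[0,1]\cup[2+t,3+t]$ respectively. Their supports have different diameters.

For $|t-t_n|<1$, take $\Omega=\mathbb R$, $x(\omega)=\omega$ and $y(\omega)=\omega+t_n\mathbf 1_{\omega>1}$. Let $A=\mu$, and let $B$ be Lebesgue measure on $[0,1]\cup[2+t-t_n,3+t-t_n]$. This is a semi-coupling with $\Gamma\in\{0,t_n\}$ and Lebesgue densities in $\{0,1\}$. Since $H_c(1,1)\le c$ and $H_c(1,0)\le\phi(0)$,
$$J(A,B)\le4\lambda(t_n)+\phi(0)\,\|A\otimes A-B\otimes B\|_{TV}\le4\lambda(t_n)+8\phi(0)\,|t-t_n|\longrightarrow0 .\qquad∎$$
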